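# A lower complexity bound for the gradient method with the ODH1 step size

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The ODH1 step size of Oviedo, Dalmau and Herrera is a weighted mean of the two Barzilai–Borwein step sizes, controlled by a regularization parameter $\theta$. We prove that it can be far slower than both. For every $\theta>0$ and every sufficiently large condition number $\kappa$, we construct strictly convex quadratics with three distinct eigenvalues, together with starting points and initial step sizes, on which ODH1 needs $\Theta(\kappa)$ iterations to halve the gradient norm. From the same data, either Barzilai–Borwein method reduces that norm by a factor $\varepsilon$ in $O((\log\log(\kappa/\varepsilon))^2)$ iterations. The examples survive relative perturbations, of a size independent of $\kappa$, of the three eigenvalues, the norms of the spectral components of the initial gradient, the initial step size and $\theta$. The cause is an attracting cycle of period thirteen in the limit $\kappa=\infty$. The results assume exact arithmetic, and their constants are not explicit.

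**KEYWORDS**

Gradient methods, convex quadratic optimization, Barzilai–Borwein step sizes, lower complexity bounds.

## 1. Introduction.

We study gradient methods for the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-x^\top b, \tag{1}$$

where $A$ is symmetric and positive definite, with condition number $\kappa$.

The step sizes BB1 and BB2 of Barzilai and Borwein [1] are usually much more effective for (1) than an exact line search. Raydan [2] proved convergence in every dimension, and Dai and Liao [3] obtained an R-linear rate. Dai, Huang and Liu [4] analyzed convex combinations of the two steps. In [5], Oviedo, Dalmau and Herrera added a Hessian approximation term to the least squares models of [1] and obtained the step sizes ODH1 and ODH2. They proved global convergence and reported experiments in which these steps often improve on BB1 and BB2. This raises the question of whether their convergence theorem can be strengthened to an acceleration theorem, at least outside a negligible set of problems.

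The lower bounds known to us do not answer this question. Li and Sun [6] exhibited BB1 orbits with the steepest descent factor $(\kappa-1)/(\kappa+1)$, and Yang and Yuan [7] proved that this is the exact worst asymptotic factor of both BB methods. Those orbits require an exact balance between two spectral components. Li, Jiang and Hong [8] used a computer-verified attracting cycle to show that BB1 is only linearly convergent on an open set of problems for each $n\ge4$. Their examples are well conditioned and converge with factor at most $0.61$. In the positive direction, Gu [9] gave a criterion for superlinear convergence of BB1 in dimension three.

Our main contribution, Theorem 5.3, answers the question negatively for ODH1. A run on a problem with three distinct eigenvalues is described by $\kappa$ and five dimensionless numbers, which encode the middle eigenvalue, the initial gradient, the initial step size and $\theta$. We find a fixed open box of these numbers on which, for all large $\kappa$, ODH1 needs order $\kappa$ iterations to halve the gradient norm. On the same box, BB1 and BB2 need $O((\log\log\kappa)^2)$ iterations. Since they are the limits $\theta\to0$ and $\theta\to\infty$ of ODH1, the loss is due to the mixing itself. In large dimension, for suitable matrices, the same separation holds with high probability for a Gaussian right-hand side of suitable variance (Corollary 5.4). As in [8], robustness comes from an attracting cycle. Our cycle lies at $\kappa=\infty$ and can be verified by hand.

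The remaining sections are arranged as follows. Section 2 reduces ODH1 to a rational recurrence, and Section 3 constructs the cycle. Section 4 bounds the iteration counts of BB1 and BB2. The main theorem is proved in Section 5, and Section 6 contains the conclusions.

## 2. The ODH1 Step Size and Its Reduced Recurrence.

Given $x_0$ and $\alpha_0>0$, the gradient method is $x_{k+1}=x_k-g_k/\alpha_k$, where $g_k=Ax_k-b$. With $s_k=x_{k+1}-x_k$, the three rules under study are

$$\alpha_{k+1}^{BB1}=\frac{g_k^\top Ag_k}{g_k^\top g_k},\qquad 
\alpha_{k+1}^{BB2}=\frac{g_k^\top A^2g_k}{g_k^\top Ag_k},\qquad
\alpha_{k+1}^{ODH1}=\frac{\theta\,\alpha_{k+1}^{BB2}+\|s_k\|^2\,\alpha_{k+1}^{BB1}}{\theta+\|s_k\|^2}. \tag{2}$$

The last formula is equation (12) of [5], with the rank-one matrix chosen there. Note that $\alpha^{BB1}_{k+1}\le\alpha^{ODH1}_{k+1}\le\alpha^{BB2}_{k+1}$. For each method, $N(\varepsilon)$ denotes the first $k$ such that $\|g_k\|\le\varepsilon\|g_0\|$.

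Suppose that $A$ has exactly three distinct eigenvalues $\lambda_1<\lambda_2<\lambda_3$, of any multiplicities. Let $G_{i,k}$ be the norm of the projection of $g_k$ on the $i$-th eigenspace, and assume $G_{i,0}>0$. Put $\delta=\lambda_1/\lambda_3=1/\kappa$, $\lambda=\lambda_2/\lambda_3$ and

$$a_k=\frac{G_{1,k}^2}{\theta\lambda_3^2},\qquad
u_k=\frac{\lambda_2G_{2,k}^2}{\lambda_1G_{1,k}^2},\qquad
v_k=\frac{\lambda_3G_{3,k}^2}{\lambda_1G_{1,k}^2},\qquad
t_k=\frac{\lambda_3}{\alpha_k}. \tag{3}$$

Substituting $s_k=-g_k/\alpha_k$ and $G_{i,k+1}=|1-\lambda_i/\alpha_k|\,G_{i,k}$ in (2), we find that one ODH1 iteration is

$$\begin{gathered}
a^+=a(1-\delta t)^2,\qquad u^+=u\Big(\frac{1-\lambda t}{1-\delta t}\Big)^2,\qquad v^+=v\Big(\frac{1-t}{1-\delta t}\Big)^2,\\
t^+=\frac{1+at^2(1+\delta u/\lambda+\delta v)}{\dfrac{\delta+\lambda u+v}{1+u+v}+\delta at^2(1+u+v)} .
\end{gathered} \tag{4}$$

These formulas are continuous at $\delta=0$. There $a$ is constant, and the other variables evolve under the map

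$$T(u,v,t)=\Big(u(1-\lambda t)^2,\;\; v(1-t)^2,\;\; (1+at^2)\,\frac{1+u+v}{\lambda u+v}\Big). \tag{5}$$

Without the factor $1+at^2$, this would be the BB2 recurrence. That factor prevents the step from approaching $1/\lambda_3$ too closely, and it turns one long step into a burst of long steps. We will balance these two effects.

## 3. Derivation of an Attracting Cycle.

Let $\rho>0$ be small and let $\beta=3^{1/251}$. Throughout this section $T$ has the parameters

$$\lambda=\bar\lambda:=\rho^{251},\qquad a=\bar a:=\beta\rho^{382}.$$

We describe the initial state by coordinates $(\xi,z,\tau)$ near $(\beta^{-26},1/3,1)$, defined by

$$u_0=\rho^{-359}/\xi,\qquad v_0=u_0/z,\qquad t_0=1+a\tau. \tag{6}$$

In this section $O(\rho^m)$ means $\rho^m$ times a function of $(\rho,\xi,z,\tau)$ that is analytic near $(0,\beta^{-26},1/3,1)$. Such estimates may therefore be differentiated in $(\xi,z,\tau)$. We write $F\simeq F'$ if $F=F'(1+O(\rho^{30}))$. A quantity has *order* $m$ if it is $\rho^m$ times a positive analytic function.

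**Lemma 3.1.** *Let $H=\xi+\beta\rho^{23}(1+z)^2$. In the coordinates (6), the map $T^{13}$ satisfies*

$$\xi'\simeq\frac{\xi}{(\beta^{26}H)^2},\qquad z'\simeq\frac{(\beta^{26}H)^2}{9\tau^2z},\qquad \tau'=1+O(\rho^{382}). \tag{7}$$

*Proof.* We claim that the iterates $(u_k,v_k,t_k)=T^k(u_0,v_0,t_0)$ are as in Table 1.

**Table 1.** Thirteen iterations of $T$.

| $k$ | order of $u_k$ | order of $v_k$ | $t_k-1\simeq$ | $\lvert1-\lambda t_k\rvert\simeq$ |
|---|---|---|---|---|
| 0 | $-359$ | $-359$ | $\beta\tau\rho^{382}$ | $1$ |
| 1 | $-359$ | $405$ | $z$ | $1$ |
| 2 | $-359$ | $405$ | $\rho^{-251}$ | $H\rho^{359}$ |
| 3 | $359$ | $-97$ | $\beta\rho^{-371}$ | $\beta\rho^{-120}$ |
| 4 | $119$ | $-839$ | $\beta^{3}\rho^{-360}$ | $\beta^{3}\rho^{-109}$ |
| 5 | $-99$ | $-1559$ | $\beta^{7}\rho^{-338}$ | $\beta^{7}\rho^{-87}$ |
| 6 | $-273$ | $-2235$ | $\beta^{15}\rho^{-294}$ | $\beta^{15}\rho^{-43}$ |
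| 7 | $-359$ | $-2823$ | $\beta^{31}\rho^{-206}$ | $1$ |
| 8 | $-359$ | $-3235$ | $\beta^{63}\rho^{-30}$ | $1$ |
| 9 | $-359$ | $-3295$ | $\beta^{127}\rho^{322}$ | $1$ |
| 10 | $-359$ | $-2651$ | $\beta\rho^{382}$ | $1$ |
| 11 | $-359$ | $-1887$ | $\beta\rho^{382}$ | $1$ |
| 12 | $-359$ | $-1123$ | $\beta\rho^{382}$ | $1$ |

By (5), the orders of $u_{k+1}$ and $v_{k+1}$ are those of $u_k$ and $v_k$ plus twice the orders of $|1-\lambda t_k|$ and $t_k-1$, respectively. It remains to check the steps, row by row. First,

$$t_1=(1+at_0^2)\frac{1+z+1/v_0}{1+\lambda z}=1+z+O(\rho^{251}).$$

Next, $1/u_1=\xi\rho^{359}(1+O(\rho^{251}))$, and $v_1/(\lambda u_1)$ has order $513$. Hence

$$\lambda t_2=(1+at_1^2)\frac{1+1/u_1+v_1/u_1}{1+v_1/(\lambda u_1)}=1+\rho^{359}\big(H+O(\rho^{154})\big).$$

In row 2 we have $(1+u_2+v_2)/(\lambda u_2+v_2)\simeq1/\lambda$, so $t_3\simeq at_2^2/\lambda\simeq\beta\rho^{-371}$. For $k\ge3$ we use the identity

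$$t_{k+1}-1=at_k^2+(1+at_k^2)\,\frac{1+(1-\lambda)u_k}{\lambda u_k+v_k}. \tag{8}$$

For $k=3$, the fraction has order $97$ and $at_3^2$ has negative order. For $4\le k\le12$, the fraction has order at least $764$ and $at_k^2$ has order at most $382$. In all these cases $t_{k+1}-1\simeq at_k^2$, which gives the remaining entries of the fourth column. The fifth column follows from the fourth, except in row 2, which was computed above. Equation (8) with $k=12$ also gives $\tau'=1+O(\rho^{382})$.

When the entries of either of the last two columns are multiplied together, the powers of $\rho$ cancel. Indeed,

$$359=120+109+87+43,\qquad 4\cdot382+322=251+371+360+338+294+206+30 .$$

Therefore

$$\prod_{k=0}^{12}|1-\lambda t_k|\simeq\beta^{26}H,\qquad \prod_{k=0}^{12}(t_k-1)\simeq\beta^{251}\tau z=3\tau z .$$

Since $\xi$ is proportional to $1/u$ and $z=u/v$, we obtain (7). □

**Proposition 3.2.** *For every sufficiently small $\rho>0$ there is a compact set $K\subset(0,\infty)^3$ such that $T^{13}(K)\subset\operatorname{int}K$. The interior of $K$ contains a point with $t=1+\bar a$. Moreover, $t>1+\bar a/2$ on $T^k(K)$ for $0\le k\le13$.*

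*Proof.* Let $\Phi$ be the map (7) in the variables $w=(\log\xi,\log z,\log\tau)$. At $\rho=0$ it has the fixed point $(\xi,z,\tau)=(\beta^{-26},1/3,1)$, where its Jacobian has eigenvalues $-1,-1,0$. The implicit function theorem gives a fixed point $w_*$ for small $\rho$, at which $z=1/3+O(\rho^{23})$ and $\tau=1+O(\rho^{382})$.

Let $\sigma$ be the value of $\beta\rho^{23}(1+z)^2/H$ at $w_*$. It has order $23$. At $w_*$,

$$\frac{\partial\log H}{\partial\log\xi}=1-\sigma,\qquad \frac{\partial\log H}{\partial\log z}=\frac{2z\sigma}{1+z}=\frac\sigma2+O(\rho^{46}).$$

The Jacobian of $\Phi$ at $w_*$ is thus

$$J=\begin{pmatrix}-1+2\sigma&-\sigma&0\\ 2-2\sigma&-1+\sigma&-2\\ 0&0&0\end{pmatrix}+O(\rho^{30}).$$

One eigenvalue is $O(\rho^{30})$. The other two are the roots of a real monic quadratic whose coefficients differ by $O(\rho^{30})=o(\sigma)$ from those of

$$\nu^2+(2-3\sigma)\nu+(1-\sigma).$$

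Its discriminant is $-8\sigma+o(\sigma)$. Hence these roots are complex conjugates, their squared modulus is $1-\sigma+o(\sigma)$, and their distance is comparable to $\sqrt\sigma$.

By the Lagrange interpolation formula, the spectral projectors $\Pi_1,\Pi_2,\Pi_3$ of $J$ have norms at most $C\sigma^{-1/2}$, with $C$ independent of $\rho$. The norm $|w|=\sum_i\|\Pi_iw\|$ therefore satisfies

$$\|w\|\le|w|\le 3C\sigma^{-1/2}\|w\|,\qquad |Jw|\le(1-\sigma/3)|w|.$$

The second derivatives of $\Phi$ are bounded uniformly in $\rho$. Consequently, if $|w-w_*|\le\sigma^2$ and $\rho$ is small,

$$|\Phi(w)-w_*|\le\big(1-\sigma/3+C'\sigma^{3/2}\big)|w-w_*|\le(1-\sigma/4)|w-w_*|.$$

Let $K$ be this ball, expressed in the variables $(u,v,t)$. Replacing the third coordinate of $w_*$ by zero moves it by at most $C''\sigma^{-1/2}\rho^{382}<\sigma^2$. This gives an interior point with $t=1+\bar a$. The last assertion follows from Table 1. □

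From now on $\rho$, $\bar\lambda$, $\bar a$ and $K$ are fixed, with $\bar\lambda<1/16$.

## 4. The Barzilai and Borwein Method with Three Eigenvalues.

Gu [9, Theorem 1] considered BB1 with an exact first line search and three fixed eigenvalues that are not equally spaced. He proved that if a Rayleigh quotient comes close enough to an eigenvalue, then eventually $\|g_k\|\le\exp(-\exp(c\sqrt k))$. We need a version that allows other first steps and is uniform in the initial data and as $\lambda_1\to0$.

We follow Gu's plan: measure the logarithmic spread of the components, exclude the balanced fixed points, and show that the spread grows by a fixed factor after a logarithmic wait. The potential $V_k$ below allows a short, uniform proof. Logarithmic variables of this kind appear in [1, 10, 11].

Normalize $\lambda_3=1$, let $\alpha_0\in(\lambda_1,1)$, and suppose that

$$\min\{\lambda_2-\lambda_1,\;1-\lambda_2,\;|2\lambda_2-\lambda_1-1|\}>\zeta>0. \tag{9}$$

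In this section all constants depend only on $\zeta$, and $c,C>0$ may change between occurrences. Put $p_i^k=G_{i,k}^2\prod_{m<k}\alpha_m^2$ for BB1, and multiply this by $\lambda_i$ for BB2. For both methods,

$$p_i^{k+1}=(\lambda_i-\alpha_k)^2p_i^k,\qquad \alpha_{k+1}=\frac{\sum_i\lambda_ip_i^k}{\sum_ip_i^k}. \tag{10}$$

The sequences $p_i^k$ are nonincreasing, and $\alpha_k\in(\lambda_1,1)$. Until Proposition 4.4 we assume that $\alpha_k\ne\lambda_2$ for all $k$.

Call $\ell_i^k=\log p_i^k$ the *levels* at time $k$. The *leader* is an index of highest level, and the *gap* $d_k$ is the difference between the two highest levels. Let $j_k$ be the index of an eigenvalue nearest to $\alpha_k$, and define

$$r_k=-2\log|\lambda_{j_k}-\alpha_k|,\qquad h_k=\Big(\ell^k_{j_k}-\max_{i\ne j_k}\ell_i^k\Big)_+\le d_k,$$

$$W_k=3\max_i\ell_i^k-\sum_i\ell_i^k,\qquad V_k=W_k+|r_k-h_k|.$$

We use three elementary facts.

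- **(F1)** Step $k$ lowers level $j_k$ by $r_k$, and each other level by at most $C$.
- **(F2)** We have $r_{k+1}\ge2d_k-C$. If $d_k\ge C$, then $j_{k+1}$ is the leader at time $k$.
- **(F3)** If $j_{k+1}\ne2$, then $r_{k+1}\le2d_k+C$.

Fact (F1) follows from (9). Fact (F2) holds because $\alpha_{k+1}$ is within $2e^{-d_k}$ of the leader's eigenvalue. Fact (F3) holds because $\alpha_{k+1}$ is at distance at least $\zeta e^{-d_k}/3$ from both $\lambda_1$ and $\lambda_3$.

**Lemma 4.1.** *For all $k$, we have $V_{k+1}\ge V_k-C$ and $V_{k+8}\ge V_k+c\,d_{k+7}-C$.*

*Proof.* By (F1), step $k$ lowers the highest level by $\min(r_k,h_k)+O(1)$ and the sum of the levels by $r_k+O(1)$. Thus

$$W_{k+1}=V_k-h_k-\min(r_k,h_k)+O(1), \tag{11}$$

$$V_{k+1}-V_k=|r_{k+1}-h_{k+1}|-h_k-\min(r_k,h_k)+O(1). \tag{12}$$

If $h_k\le C$, the right side of (12) is bounded below. Otherwise (F2) gives $j_{k+1}=j_k$ and $r_{k+1}\ge2h_k-C$, while $h_{k+1}=h_k-\min(r_k,h_k)+O(1)$. So it is again bounded below. This proves the first inequality, with a constant that we call $C_1$.

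For the second inequality take $k=0$ and put $\omega=1+\sum_{m=0}^7(V_{m+1}-V_m+C_1)\ge1$. It suffices to prove $d_7=O(\omega)$. If this fails, there is a sequence of orbits satisfying (9) along which $d_7/\omega\to\infty$. Pass to a subsequence on which the indices $j_m$ and the leaders are fixed for $m\le8$, and on which each of $d_m,h_m,r_m$ is either *small*, meaning $O(\omega)$, or *large*, meaning that its ratio to $\omega$ tends to infinity. By (12),

$$h_m\text{ small}\;\Longrightarrow\; r_{m+1}-h_{m+1}=O(\omega)\qquad(m\le7). \tag{13}$$

Suppose that $h_m$ is small, with $m\le6$. There are two cases.

(a) If $r_{m+1}$ is large, then $h_{m+1}$ is large, so $j_{m+1}$ is the leader at time $m+1$. By (13), step $m+1$ brings its level within $O(\omega)$ of the second one. Hence $d_{m+2}$ is small.

(b) If $r_{m+1}$ is small, then so is $h_{m+1}$, and $d_{m+1}$ is small too. Otherwise (F2) would give $r_{m+2}\ge2d_{m+1}-C$ and $h_{m+2}=d_{m+1}+O(\omega)$, contradicting (13).

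If $h_0$ and $h_1$ are large, then $j_0=j_1=j_2$ and $r_1\ge2h_0-C$, so $h_2=0$. Thus one of $h_0,h_1,h_2$ is small. By (a) and (b), $d_{m_0}$ is small for some $m_0\le4$.

A small $d_m$ implies a small $h_m$. Hence every large gap $d_m$ with $m_0<m\le7$ comes immediately after a small gap and falls under case (a). At such a time $r_m$ is large and $d_{m-1}$ is small, so (F3) shows that the leader is $j_m=2$.

In particular, $d_6$ is small and index 2 leads by a large gap at time 7. So $r_6$ is large. Also $j_6\ne2$, since otherwise index 2 would already lead by a large gap at time 6. By (F3), $d_5$ is large, and by (F2) the leader at time 5 is $j_6\ne2$. This contradicts the preceding paragraph. □

For a pair $i\ne j$ with remaining index $l$, put

$$\phi_k=\ell_i^k-\ell_j^k,\qquad q_k=\big(\phi_{k+1}^2-\phi_{k+1}\phi_k+2\phi_k^2\big)^{1/2}.$$

The quantity $q_k$ is a norm of $(\phi_k,\phi_{k+1})$, and the recurrence $\phi_{k+2}=\phi_{k+1}-2\phi_k$ multiplies it by exactly $\sqrt2$. The mean $\mu$ of $\lambda_i,\lambda_j$ with weights $p_i^k,p_j^k$ satisfies $|\lambda_i-\mu|/|\lambda_j-\mu|=e^{-\phi_k}$.

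Suppose that $|\phi_k|\le\gamma$ and $p_l^k\le\chi\max(p_i^k,p_j^k)$, with $\chi e^\gamma$ sufficiently small. Then $\alpha_{k+1}=\mu+O(\chi)$, and therefore

$$|\lambda_i-\alpha_{k+1}|,\;|\lambda_j-\alpha_{k+1}|\ge ce^{-\gamma},\qquad q_{k+1}=\sqrt2\,q_k+O(\chi e^\gamma). \tag{14}$$

Call time $k$ *balanced* if $q_k<\eta$ for a pair carrying the two highest levels at that time. The constant $\eta$ is fixed by the next lemma, which corresponds to [9, Lemma 2].

**Lemma 4.2.** *There are $\eta,V_*>0$ such that, if time $k+1$ is balanced and $V_{k+1}\ge V_*$, then time $k$ is balanced.*

*Proof.* Let $i,j$ be the pair at time $k+1$, and let $\bar\mu=(\lambda_i+\lambda_j)/2$. Since $\phi_{k+1}$ and $\phi_{k+2}$ are $O(\eta)$, (10) gives $\alpha_{k+1}=\bar\mu+O(\eta)$. By (9), $\bar\mu$ is at distance at least $\zeta/2$ from the spectrum. For small $\eta$, then, $r_{k+1}$ and $h_{k+1}$ are $O(1)$, so $W_{k+1}\ge V_*-C$. Choosing $V_*$ large in terms of $\eta$, we get

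$$p_l^{k+1}\le\eta^4\min(p_i^{k+1},p_j^{k+1}).$$

Suppose first that $|\alpha_k-\lambda_l|\le\eta$. Label the pair so that $\lambda_i$ and $\lambda_l$ lie on the same side of $\bar\mu$. Then $|\lambda_j-\lambda_l|\ge|\lambda_i-\lambda_l|+\zeta$, and (10) gives $p_i^k/p_j^k\ge1+\zeta$ for small $\eta$. Both $\mu$ and $\lambda_l$ now lie on that side of $\bar\mu$, at a distance at least $c$ that is independent of $\eta$. So does their convex combination $\alpha_{k+1}$, which is impossible for small $\eta$.

Hence $|\alpha_k-\lambda_l|>\eta$, and $p_l^k\le\eta^2\min(p_i^k,p_j^k)$. It follows that $\mu=\bar\mu+O(\eta)$ and $\phi_k=O(\eta)$. By (14), $q_k\le(\eta+O(\eta^2))/\sqrt2<\eta$. □

**Lemma 4.3.** *There is $C_2$ with the following property. Let $V$ be sufficiently large and $M=\lceil C_2\log V\rceil$. If the times $k\le m\le k+M$ are not balanced and satisfy $V_m\ge V$, then $d_m\ge V/20$ at one of them.*

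*Proof.* Put $\gamma=V/20$ and suppose that all these gaps are less than $\gamma$. By (11), $W_m\ge18\gamma-C$ for $k<m\le k+M$. At these times the lowest level is $W_m-d_m>16\gamma$ below the highest. So (14) applies to the two highest levels, with $\chi=e^{-16\gamma}$.

We show that the lowest index is constant from time $k+2$ on. If it changes at step $m\ge k+2$, the new lowest level is lowered by more than $15\gamma$ at that step. By (F3), its index is 2. By (14) at time $m-1$, index 2 was the lowest at time $m-1$. The lowest index then also changes at step $m-1$, with level 1 or level 3 lowered by more than $15\gamma$. This contradicts (F3).

The highest pair is therefore fixed, and $q_m\ge\eta$ because the times are not balanced. For large $V$, (14) gives $q_{m+1}\ge1.4\,q_m$. On the other hand, $q_m\le2\gamma$ for $k+2\le m<k+M$. This is impossible if $C_2$ is large enough. □

**Proposition 4.4.** *Assume (9) and $\alpha_0\in(\lambda_1,1)$. There are constants $D,L_0,C$, depending only on $\zeta$, such that the following holds for BB1 and for BB2. If the initial gap of the method satisfies $d_0>D$, and $L=\log(\kappa/\varepsilon)\ge L_0$ with $0<\varepsilon<1$, then $N(\varepsilon)\le C(\log L)^2$.*

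*Proof.* Suppose that time $k$ is not balanced and that $V_k\ge V$, with $V$ sufficiently large. By Lemma 4.1, $V_m\ge V/2$ during the next $O(\log V)$ steps. By Lemma 4.2, none of these times is balanced. Lemma 4.3, applied with $V/2$ from time $k+7$, gives a time $m$ with $k+7\le m\le k+C\log V$ and $d_m\ge V/40$. Lemma 4.1 now yields

$$V_{m+1}\ge V+cV-C\log V\ge(1+c/2)V,$$

and time $m+1$ is not balanced.

For large $D$ this argument can start at $k=0$ with $V=D$, since $V_0\ge d_0>D$ and time $0$ is not balanced. Repeating it $O(\log L)$ times produces a time $m\le C(\log L)^2$ with $d_m\ge L^2$.

By (F2) and the monotonicity of each $p_i^k$, we have $\sum_ip_i^{m+2}\le Ce^{-L^2}\sum_ip_i^0$. Every $\alpha_k$ is at least $1/\kappa$, so

$$\|g_{m+2}\|^2\le C\kappa^{2m+5}e^{-L^2}\|g_0\|^2\le\varepsilon^2\|g_0\|^2$$

when $L_0$ is large.

It remains to allow $\alpha_k=\lambda_2$. Each $\alpha_k-\lambda_2$ is a rational function of $(\lambda_2,p^0)$. It is not identically zero, because $\alpha_k$ does not depend on $\lambda_2$ when $p_2^0=0$. Hence the data whose orbits avoid $\lambda_2$ are dense. Since $p_1^k,p_3^k>0$, any finite number of iterations depends continuously on the data, and the bound passes to the limit. □

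## 5. Complexity Analysis.

We now return to ODH1 and the variables (3).

**Lemma 5.1.** *For every $D>0$ there are a nonempty bounded open box $U\subset(0,\infty)^5$ and constants $c,\kappa_0>0$ such that:*

1. *on $U$, the coordinates $(\lambda,a_0,u_0,v_0,t_0)$ satisfy $\bar\lambda/2<\lambda<2\bar\lambda$, $t_0>1$ and $v_0>e^D\max(1,u_0)$;*
2. *if $\kappa\ge\kappa_0$ and $(\lambda,a_0,u_0,v_0,t_0)\in U$, then ODH1 satisfies $\|g_k\|>\|g_0\|/2$ for all $k\le c\kappa$.*

*Proof.* By Proposition 3.2, the continuity of (4) and compactness, there are $0<\delta_0\le\bar a/10$ and $t_{\max}$ with the following property. Whenever

$$(u,v,t)\in K,\qquad |a-\bar a|\le\delta_0,\qquad|\lambda-\bar\lambda|\le\delta_0,\qquad0\le\delta\le\delta_0,$$

thirteen iterations of (4) return $(u,v,t)$ to $K$, and all their steps lie in $(1+\bar a/2,\,t_{\max})$.

Let $(u_\circ,v_\circ,1+\bar a)$ be an interior point of $K$. From (5),

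$$T\Big(\frac{u_\circ}{(1-\bar\lambda)^2},\;v,\;1+\sqrt{v_\circ/v}\Big)\longrightarrow(u_\circ,v_\circ,1+\bar a)\qquad\text{as }v\to\infty .$$

Fix $v$ so large that this image lies in $\operatorname{int}K$ and the last inequality in item 1 holds. Let $U$ be a small box centered at the resulting initial state, with $\lambda=\bar\lambda$ and $a_0=\bar a$. If $U$ is small enough and $\kappa_0$ is large enough, all the corresponding runs satisfy

$$(u_1,v_1,t_1)\in K,\qquad |a_0-\bar a|,\,|a_1-\bar a|,\,|\lambda-\bar\lambda|\le\delta_0/2,\qquad \|g_0\|^2\le2G_{1,0}^2 .$$

As long as the steps remain below $t_{\max}$, we have $a_1\ge a_k\ge a_1(1-2kt_{\max}/\kappa)$. Take $c=\delta_0/(8\bar at_{\max})$. Induction over blocks of thirteen iterations shows that the orbit keeps returning to $K$, and that $|a_k-\bar a|\le\delta_0$, for $k\le c\kappa$. For these $k$,

$$\|g_k\|^2\ge G_{1,k}^2=\frac{a_k}{a_0}G_{1,0}^2\ge0.8\,G_{1,0}^2\ge0.4\,\|g_0\|^2 . \qquad\square$$

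The matching upper bound is a quantitative form of Raydan's argument [2].

**Lemma 5.2.** *If $\lambda\ge\bar\lambda/2$, $\alpha_0\in[\lambda_1,\lambda_3]$ and $0<\varepsilon\le1/2$, then ODH1 satisfies $N(\varepsilon)\le C\kappa\log(1/\varepsilon)$, where $C$ depends only on $\bar\lambda$.*

*Proof.* We have $G_{1,k}\le(1-1/\kappa)^k\|g_0\|$, and one step multiplies any $G_{i,k}$ by at most $\kappa$. For $i\in\{2,3\}$ consider the condition

$$\sum_{j<i}G_{j,k}^2\le\tfrac14\|g_k\|^2 . \tag{15}$$

If it holds, then $\alpha_{k+1}\ge\alpha_{k+1}^{BB1}\ge\frac34\lambda_i$, and so $G_{i,k+2}\le(1-\bar\lambda/2)G_{i,k+1}$. If it fails, then $G_{i,k+2}\le2\kappa^2\big(\sum_{j<i}G_{j,k}^2\big)^{1/2}$. Applying this with $i=2$ and then $i=3$ gives $\sup_k\|g_k\|\le C\kappa^4\|g_0\|$.

After $\lceil\kappa\log(4/\varepsilon)\rceil$ iterations, $G_{1,k}\le\varepsilon\|g_0\|/4$. From then on, (15) holds with $i=2$ until the tolerance is met. After $O(\log(\kappa/\varepsilon))$ more iterations we also have $G_{2,k}\le\varepsilon\|g_0\|/4$, so (15) holds with $i=3$. A further $O(\log(\kappa/\varepsilon))$ iterations reduce $G_{3,k}$ to the same size, and the tolerance is met. □

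**Theorem 5.3.** *There are a nonempty open box $U\subset(0,\infty)^5$ and absolute constants $c,C,\kappa_0>0$ with the following property. Let $A$ have exactly three distinct eigenvalues and condition number $\kappa\ge\kappa_0$. Let $\theta$, $x_0$, $b$ and $\alpha_0$ be such that the vector $(\lambda,a_0,u_0,v_0,t_0)$ defined in Section 2 belongs to $U$. Then, for all $0<\varepsilon\le1/2$, the three methods started from these data satisfy*

$$c\,\kappa\le N^{ODH1}(\varepsilon)\le C\kappa\log\frac1\varepsilon,\qquad
N^{BB1}(\varepsilon),\;N^{BB2}(\varepsilon)\le C\Big(\log\log\frac\kappa\varepsilon\Big)^2 .$$

*Such problems exist for every $n\ge3$, $\theta>0$, $\alpha_0>0$ and $\kappa\ge\kappa_0$.*

*Proof.* Take $D$ from Proposition 4.4 with $\zeta=\bar\lambda/4$, and then take $U$ from Lemma 5.1. For large $\kappa$ we have $\alpha_0\in(\lambda_1,\lambda_3)$, and (9) holds after normalization. Lemmas 5.1 and 5.2 give the bounds for ODH1.

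The initial weights $p^0$ of BB2 are proportional to $(1,u_0,v_0)$, so its initial gap exceeds $D$. Those of BB1 are proportional to $(1,\delta u_0/\lambda,\delta v_0)$, so its initial gap exceeds $D$ for large $\kappa$. Proposition 4.4 gives the remaining bounds.

Finally, given a point of $U$ and values of $\theta,\alpha_0,\kappa$, the definitions in Section 2 can be solved for the eigenvalues and for the norms $G_{i,0}$. □

**Remark 1.** The lower bound also holds on open sets of problems with simple spectrum, in every dimension. Add eigenvalues $\nu_i\lambda_3$ with $(1+\bar a/2)^{-1}<\nu_i<1$, and define weights $w_i$ for them in the same way as $v$ in (3). These weights perturb (4) by an amount that tends to zero with $\sum_iw_i$. While $t>1+\bar a/2$ we have $0<\nu_it-1<t-1$, so each ratio $w_i/v$ decreases. The first step multiplies it by a bounded factor. Hence the proof of Lemma 5.1 applies if $\sum_iw_i$ is initially below a suitable constant independent of $\kappa$. We do not claim the BB bounds for these problems.

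The experiments in [5] use $\theta=n$ and $\alpha_0=1$, and most of them start at the origin. With these choices, the box $U$ can contain almost all random right-hand sides.

**Corollary 5.4.** *There are absolute constants $\varsigma,C',\kappa_1>0$ such that, for all $\kappa\ge\kappa_1$ and $n\ge C'\kappa$, some $n\times n$ positive definite matrix $A$ with condition number $\kappa$ has the following property. If $\theta=n$, $\alpha_0=1$, $x_0=0$ and $b$ has independent Gaussian entries of mean zero and variance $\varsigma^2$, then the bounds of Theorem 5.3 hold with probability at least $1-C'\kappa/n$.*

*Proof.* Let $(\bar\lambda,\bar a,\bar u,\bar v,\bar t)$ be the center of $U$. Take eigenvalues $\bar t/\kappa$, $\bar\lambda\bar t$ and $\bar t$, with multiplicities

$$n_1=n-n_2-n_3,\qquad n_2=\lceil n\bar u/(\bar\lambda\kappa)\rceil,\qquad n_3=\lceil n\bar v/\kappa\rceil ,$$

and put $\varsigma^2=\bar a\bar t^{\,2}$. Each $G_{i,0}^2/\varsigma^2$ is a chi-square variable with $n_i$ degrees of freedom. If the variables $G_{i,0}^2$ are replaced by their means, the vector $(\lambda,a_0,u_0,v_0,t_0)$ tends to the center of $U$ as $\kappa$ and $n/\kappa$ grow. Each $n_i$ is at least a constant times $n/\kappa$. By Chebyshev's inequality, the random vector lies outside $U$ with probability $O(\kappa/n)$. □

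## 6. Conclusions.

The convergence theorem of [5] cannot be strengthened to an $o(\kappa)$ iteration bound for ODH1, whatever the value of $\theta$. This remains true in dimension three, and after any null set of problems is discarded. The lower bound holds on a set whose size in the five scaled variables does not shrink with $\kappa$, and on that set both Barzilai–Borwein methods are faster by a factor of order at least $\kappa/(\log\log\kappa)^2$.

The construction is asymptotic. The box $U$ is very small, it requires $\alpha_0$ close to $\lambda_3$, and the threshold $\kappa_0$ is far beyond the condition numbers tested in [5]. The theorem therefore does not conflict with those experiments. It also concerns the initial phase of a run rather than its asymptotic rate. We do not know whether ODH2 or the adaptive variants of [5] have similar cycles.
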